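# Key–value collapse in axial attention: single location regression off the invariant manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

A simplified axial attention layer is known to learn single location regression when its inverse temperatures are small and training starts on an invariant manifold defined by the unknown oracle parameters. We ask whether the key and the value keep their separate roles once this manifold is no longer imposed, and we show that they do not. For all model parameters and all small enough inverse temperatures, the oracle is a strict saddle. From almost every initialization, gradient descent makes the key and the value nearly collinear, at an explicit angle between 30° and 45° from the oracle key. For strong signals, we classify the local minima in terms of one parameter $h$ and find sharp transitions at $h=2$ and $h=8$. At temperatures where the oracle is nearly Bayes optimal, and with a signal large compared to the dimension, a random initialization leaves axial attention at the null risk with asymptotic probability at least $1/3$. Global attention has no bad local minimum in that regime. Finally, we prove that a penalty restores exact recovery from almost every initialization.

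## 1 Introduction

Axial attention (Ho et al., 2019) processes a grid of tokens along its rows and then along its columns, and is used in several time series foundation models. Pantea and Dieuleveut (2026) studied it through the single location regression (SLR) task of Marion et al. (2025). In this task, a direction $k^*$ marks one informative token, and a direction $v^*$ reads the target from it. The layer has a trainable key $k$ and a trainable value $v$.

Their Theorem 5 states that projected gradient descent (PGD) recovers $\pm(k^*,v^*)$ under two hypotheses. The inverse temperatures must be small, and the initialization must be a generic point of

$$\mathcal M=\{(k,v)\in(\mathbb S^{d-1})^2:\ k^Tv^*=v^Tk^*=k^Tv=0\}.$$

The second hypothesis keeps the key and the value apart by construction. It looks harmless, because a random initialization in high dimension is close to $\mathcal M$. *Does axial attention keep its key and its value apart when it is not forced to?*

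The answer is no, for a reason specific to the two axes. The key is used in both half-layers, so the attention weight of a token is cubic in $k$ near zero. For global attention it is linear. The contributions are as follows.

- In Section 2, we give a formula for the risk on the whole product of spheres.
- In Section 3, we find all local minima at small inverse temperatures. The oracle is not among them, and all of them have $v\approx\pm k$. For strong signals, we locate the temperature at which the oracle becomes a local minimum and the temperature at which the collapse ends.
- In Section 4, we deduce the behavior of PGD. We separate axial from global attention at statistically useful temperatures, and we prove that the penalized algorithm tested by Pantea and Dieuleveut recovers the oracle.

The closest earlier work concerns a single axis. Marion et al. (2025) introduced $\mathcal M$ and the reduction to five overlaps. They proved convergence on $\mathcal M$ and observed recovery from random initializations numerically. Duranthon et al. (2025) showed, in a related model, that the minimizer of linear attention on the manifold is a local minimizer in the whole space. They also pointed out other local minima off the manifold. Maulen-Soto et al. (2025) used a penalty to handle arbitrary initializations in attention-based clustering. For the axial predictor, we know of no earlier theorem on training off $\mathcal M$.

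## 2 SLR model and attention predictors

**Model.** The input is an $M\times N$ grid of tokens in $\mathbb R^d$, with $d\ge3$. Given a random location $(I_0,J_0)$, the tokens are independent, $X_{I_0J_0}\sim\mathcal N(\ell k^*,\gamma^2I_d)$, and the others are $\mathcal N(0,I_d)$. Here $\ell,\gamma>0$, and $k^*,v^*$ are orthonormal. The target is

$$Y=X_{I_0J_0}^Tv^*+\xi,$$

with independent noise $\xi\sim\mathcal N(0,\epsilon^2)$. The null predictor has risk $\mathcal R_0=\epsilon^2+\gamma^2$, and the Bayes risk is at least $\epsilon^2$.

**Predictors.** For inverse temperatures $\lambda_r,\lambda_c>0$, put

$$\delta=1/\ell,\qquad A=\lambda_r\ell,\qquad B=\lambda_c\ell,\qquad x_{ij}=\delta X_{ij}^Tk .$$

The axial predictor of Pantea and Dieuleveut is

$$T=\sum_{i,j}g_{ij}\,X_{ij}^Tv,\qquad g_{ij}=\operatorname{erf}(Ax_{ij})\,\operatorname{erf}\Big(B\sum_{j'}x_{ij'}\operatorname{erf}(Ax_{ij'})\Big). \tag{1}$$

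The global predictor of Marion et al. has the same form with $g_{ij}=\operatorname{erf}(Ax_{ij})$. Unless stated otherwise, $\mathcal R(k,v)=\mathbb E(Y-T)^2$ is the axial risk on $(\mathbb S^{d-1})^2$. We use the overlaps

$$\kappa=k^Tk^*,\quad \nu=v^Tv^*,\quad \theta=v^Tk^*,\quad \eta=k^Tv^*,\quad \rho=k^Tv .$$

By permutation invariance, we take $(I_0,J_0)=(1,1)$. The variables $\zeta_{ij}=(X_{ij}-\mathbb EX_{ij})^Tk$ are independent centered Gaussians. Their variances are $\sigma_{11}^2=\gamma^2$ and $\sigma_{ij}^2=1$ otherwise. We have $x_{11}=\kappa+\delta\zeta_{11}$ and $x_{ij}=\delta\zeta_{ij}$ otherwise.

**Lemma 1.** *Let $H=\sum g_{ij}\zeta_{ij}$, $a(\kappa)=\mathbb Eg_{11}$ and $b(\kappa)=\delta\,\partial_\kappa\mathbb EH$. For both predictors, $\mathcal R=\mathcal R_0-2\gamma^2\Gamma+\ell^2\Xi$, where*

$$\Gamma=\nu a+\eta\theta a'+\eta\rho b,\qquad \Xi=\mathbb E(\theta g_{11}+\delta\rho H)^2+\delta^2(1-\rho^2)\sum_{i,j}\sigma_{ij}^2\,\mathbb Eg_{ij}^2 .$$

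*The risk is real analytic, and $\pm(k^*,v^*)$ are critical points. With $O=I_d-2v^*v^{*T}$, the risk is invariant under $(k,v)\mapsto(-k,-v)$ and $(k,v)\mapsto(Ok,-Ov)$.*

The proof is in Appendix A. We call $\{\pm(k,v),\pm(Ok,-Ov)\}$ the *orbit* of $(k,v)$. A critical point is *stable* if its Hessian is positive semidefinite, and a *strict saddle* otherwise. We also write

$$u_\phi=\cos\phi\,k^*+\sin\phi\,v^*,\qquad m=3\gamma^2+N-1,\qquad r=m\delta^2 .$$

## 3 Landscape analysis

The proofs for this section are in Appendix B.

### 3.1 The key and the value collapse

We first take the temperature scaling under which PGD is known to succeed on $\mathcal M$.

**Theorem 2.** *Fix $M,N,d,\ell,\gamma$ and $\tau>0$. Define $\phi\in(\pi/6,\pi/4)$ by*

$$\cos^2\phi=\frac{3-2r+\sqrt{9+4r+4r^2}}{8}. \tag{2}$$

*For all small enough $\lambda_r$, with $\lambda_c=\tau\lambda_r$, the risk has exactly four stable points. They are nondegenerate global minima, and they lie within $O(\lambda_r^2)$ of the four points of the orbit of $(u_\phi,u_\phi)$. In particular, $\pm(k^*,v^*)$ are strict saddles.*

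A stronger signal does not remove the error, since $\phi\to30^\circ$ as $\ell\to\infty$.

The mechanism is visible in $\Gamma$. The target can reach the output through the value, which gives the term $\nu a$. It can also reach the output through the attention weight, which gives $\eta\theta a'$. For large $\ell$ and small inverse temperatures, $\Gamma$ is approximately proportional to $\nu\kappa^3+3\eta\theta\kappa^2$. This equals $1$ at the oracle and $3\sqrt3/4>1$ at $k=v=u_{\pi/6}$.

**Remark 1.** To leading order, $\Gamma$ is a symmetric 4-linear form evaluated at $(k,k,k,v)$. By a theorem of Banach (1938; see also Friedland, 2013), such a form attains its norm at collinear vectors. This explains the collapse, although our proof does not use it. For global attention the corresponding form is $\nu\kappa+\eta\theta$, whose maximizers form a circle through the oracle.

### 3.2 The phase diagram

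As the inverse temperatures grow, the term $\ell^2\Xi$ starts to penalize $\theta$. Its strength relative to $\Gamma$ is

$$h=\frac{8\,\lambda_r^2\lambda_c\,\ell^5}{\pi^{3/2}\gamma^2}.$$

**Theorem 3.** *Fix $M,N,d,\gamma,\tau$. Let $\ell\to\infty$ with $\lambda_c=\tau\lambda_r$ and $h\to h_\infty\in[0,\infty)\setminus\{2,8\}$. For large $\ell$, all stable points are nondegenerate local minima, and the complete list is as follows.*

| Range | $\pm(k^*,v^*)$ | Other stable points |
|---|---|---|
| $0\le h_\infty<2$ | strict saddles | four collapsed points |
| $2<h_\infty<8$ | stable | four collapsed points |
| $h_\infty>8$ | stable | four crossed points |

*The collapsed points converge to the orbit of $(u_\phi,u_\phi)$, where $\phi\in[\pi/6,\pi/4)$ is the unique solution of*

$$3\sin^2\phi-\cos^2\phi=h_\infty\sin\phi\cos^5\phi .$$

*The crossed points converge to the orbit of $(u_\phi,u_{\pi/2-\phi})$, where $\phi\in(\pi/4,\pi/2)$ and $\cos^4\phi=2/h_\infty$.*

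As $h_\infty$ grows from $0$ to $8$, the key and the value move together from $30^\circ$ to $45^\circ$. They then separate in the wrong order: the key moves towards $v^*$ and the value towards $k^*$.

**Remark 2.** Pantea and Dieuleveut (2026, Remark 4) propose to train at small inverse temperatures and then predict with $A,B\to\infty$. At every minimum of Theorem 3 other than the oracle, the limiting overlaps satisfy $\kappa\ne0$ and $\theta^2>1/2$. At the prediction temperatures, $|g_{11}|\to1$ in probability. Moreover, $T-\ell\theta g_{11}$ is bounded in $L^2$ because $|g_{ij}|\le1$. The resulting risk is $(\theta^2+o(1))\ell^2$, which diverges.

## 4 Gradient descent dynamics

The proofs for this section are in Appendix C.

### 4.1 Convergence from a generic initialization

PGD on a function $\Phi$, with step size $\alpha$, replaces $k$ by the normalization of $k-\alpha(I_d-kk^T)\nabla_k\Phi$. It updates $v$ simultaneously in the same way. The following fact is standard.

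**Lemma 4.** *Let $\Phi$ be real analytic on $(\mathbb S^{d-1})^2$. For all small enough $\alpha$, $\Phi$ is nonincreasing along PGD, and the iterates converge to a stable point from almost every initialization.*

**Corollary 5.** *In the setting of Theorem 2, or of Theorem 3 with $h_\infty<2$, PGD with a small enough step size converges from almost every initialization to one of the four collapsed minima.*

Convergence to the oracle on $\mathcal M$ is therefore destroyed by almost every perturbation of the initialization, however small.

### 4.2 Axial attention gets trapped and global attention does not

We now keep $A$ and $B$ fixed as $\ell\to\infty$, so that $h\to\infty$. Let $f(\kappa)$ be the value of $g_{11}$ at $\delta=0$. For axial attention,

$$f(\kappa)=\operatorname{erf}(A\kappa)\operatorname{erf}\big(B\kappa\operatorname{erf}(A\kappa)\big).$$

The oracle risk tends to $\epsilon^2+\gamma^2(1-f(1))^2$, which is close to the Bayes risk when $A$ and $B$ are large.

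**Theorem 6.** *Fix $M,N,\gamma,A,B$, and let $d\to\infty$ with $\ell/d\to\infty$. There are $\bar\alpha_d>0$ such that PGD, with any step sizes $\alpha_d\le\bar\alpha_d$ and a uniformly random initialization, satisfies*

$$\liminf_{d\to\infty}\ \mathbb P\Big(\mathcal R(k_t,v_t)\ge\mathcal R_0-\frac1d\ \text{ for all }t\ge0\Big)\ge\frac13 .$$

The constant has a simple origin. At initialization, the dominant part of the risk is proportional to $\theta^2\kappa^6$. Its gradient flow approximately conserves $3\theta^2-\kappa^2$, a form of the balancedness law for homogeneous models (Du et al., 2018). With probability close to $2/3$ this quantity is positive, and the flow suppresses $\kappa$ instead of $\theta$. We prove that $\kappa$ never recovers if, in addition, $\eta\theta>0$.

The next result shows that this failure is due to the second axis.

**Proposition 7.** *Consider the global predictor with $M,N,\gamma,A$ fixed. As $\ell\to\infty$, uniformly in $d\ge3$, every stable point has risk at most*

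$$\epsilon^2+\gamma^2(1-\operatorname{erf}A)^2+o(1).$$

*Hence the limit of PGD with a small enough step size satisfies this bound from almost every initialization.*

**Remark 3.** Global attention can also exchange the key and the value. This costs nothing, because $f'(0)>0$ and the target is then read through the attention weight. For axial attention, $f'(0)=0$.

**Remark 4.** By a diagonal argument, both results persist when $A,B\to\infty$ slowly enough. This is within the scaling for which Pantea and Dieuleveut (2026, Proposition 3) prove Bayes optimality of the oracle. Their experiments have $h>10^3$, and Theorem 6 is consistent with the trapped runs reported in their Appendix E.2.

### 4.3 A penalty restores recovery

Pantea and Dieuleveut test numerically the objective

$$\bar{\mathcal R}=\mathcal R+\mu_1(k^Tv)^2+\mu_2\,\mathbb E\Big(v^T\sum_{i,j}X_{ij}\Big)^2=\mathcal R+\mu_1\rho^2+\mu_2\ell^2\theta^2+\text{const},$$

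which requires no knowledge of the oracle. Let $\mathcal R^<(\kappa,\nu)$ be the risk at $\theta=\eta=\rho=0$.

**Theorem 8.** *Suppose that*

$$\partial_\kappa\mathcal R^<(\kappa,1)<0\qquad\text{for all }\kappa\in(0,1]. \tag{3}$$

*For all large enough $\mu_1,\mu_2$, the only stable points of $\bar{\mathcal R}$ are $\pm(k^*,v^*)$. PGD on $\bar{\mathcal R}$ with a small enough step size then converges to one of them from almost every initialization.*

*Condition (3) holds for small $\lambda_r$ in the setting of Theorem 2, and for large $\ell$ in the settings of Theorems 3 and 6.*

## 5 Conclusion and discussion

For axial attention, the dynamics on $\mathcal M$ do not describe generic training. At small inverse temperatures, the key and the value collapse. At statistically useful ones, a constant fraction of random initializations learn essentially nothing, while global attention matches its oracle risk. A large enough penalty removes both failures.

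Our results concern the population risk of the erf predictor with a shared key, on a fixed grid and with small step sizes. They rely on the activation vanishing at zero, and we make no claim about softmax. The constant $1/3$ is only a lower bound. The exact trapping probability remains open, as does the regime $\ell=O(d)$ with $A,B$ fixed.

## A Proof of Lemma 1 and expansions of the risk

Throughout, $\Pi=\operatorname{span}(k^*,v^*)$.

### A.1 Proof of Lemma 1

Given $\zeta$, the variables $X_{ij}^Tv$ are independent. Their means are $\ell\theta\,\mathbf 1_{(i,j)=(1,1)}+\rho\zeta_{ij}$ and their variances are $(1-\rho^2)\sigma_{ij}^2$. Hence $\mathbb ET^2=\ell^2\Xi$. Gaussian integration by parts in $X_{11}$ along $v^*$ gives

$$\mathbb E[YT]=\gamma^2\Big(\nu\,\mathbb Eg_{11}+\delta\eta\sum_{i,j}\mathbb E\Big[\frac{\partial g_{ij}}{\partial x_{11}}X_{ij}^Tv\Big]\Big)=\gamma^2\Gamma .$$

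The risk is thus a polynomial in $(\nu,\theta,\eta,\rho)$. Its coefficients are sums of polynomials in $\kappa$ times Gaussian convolutions of polynomially bounded functions, so they are analytic in $\kappa$.

The first symmetry leaves $T$ unchanged. For the second, applying $O$ to all tokens preserves their law and changes the sign of $X_{11}^Tv^*$. The oracle is fixed by the second symmetry and by the reflection across $\Pi$, which also preserves the risk. No nonzero tangent vector is fixed by both, so the gradient vanishes there. ∎

### A.2 Expansions

The derivatives of the weights grow at most polynomially. Hence $\Gamma$ and $\Xi$ extend to smooth functions of the overlaps and of $(\delta,A,B)\in\mathbb R^3$, independent of $d$. The substitution $\zeta\mapsto-\zeta$ shows that they are even in $\delta$.

**Large signal.** For both predictors,

$$\theta g_{11}+\delta\rho H=\theta f+\delta(\theta f'+\rho f)\zeta_{11}+O(\delta^2).$$

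For fixed $A,B$, it follows that $\mathcal R=\ell^2\theta^2f^2+S_\ell$, where $S_\ell$ converges in $C^2$ to

$$S=\epsilon^2+\gamma^2\big(1-2\nu f+f^2-2\eta\theta f'+\theta^2f'^2\big)+\theta f\,Q \tag{4}$$

for some smooth function $Q$.

**Small inverse temperatures.** Let $\Psi(u)=\int_0^1e^{-u^2t^2}dt$, so that $\operatorname{erf}u=2\pi^{-1/2}u\Psi(u)$. Put $c=8\pi^{-3/2}A^2B$. The axial weights (1) are $g_{ij}=c\,\hat g_{ij}$, with

$$\hat g_{ij}=x_{ij}\Psi(Ax_{ij})\,\Sigma_i\,\Psi(2\pi^{-1/2}AB\Sigma_i),\qquad \Sigma_i=\sum_jx_{ij}^2\Psi(Ax_{ij}).$$

A hat marks a quantity computed with $\hat g$ in place of $g$. These quantities are again smooth in $(\delta,A,B)$, and they are even in $A$. Since $h=c\ell^2/\gamma^2$,

$$\mathcal L:=\frac{\mathcal R-\mathcal R_0}{\gamma^2c}=-2\hat\Gamma+h\,\hat\Xi . \tag{5}$$

At $A=0$ we have $\hat g_{ij}=x_{ij}\sum_{j'}x_{ij'}^2$. Then $\hat a=\kappa^3+r\kappa$, and $\mathbb E\hat H=m\delta\kappa^2+\text{const}$ gives $\hat b=2r\kappa$. Thus $\hat\Gamma$ reduces to

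$$F=\nu(\kappa^3+r\kappa)+\eta\theta(3\kappa^2+r)+2r\kappa\eta\rho . \tag{6}$$

**Small $\kappa$.** Put $s=(\kappa^2+\delta^2)^{1/2}$. Write $O_n$ for a smooth function that vanishes to order $n$ on $\{\kappa=\delta=0\}$. For bounded $\delta,A,B$, such a function is $O(s^n)$. So are its derivatives in $\nu,\theta,\eta,\rho$, while its $\kappa$-derivative is $O(s^{n-1})$. Since $\hat g_{ij}$ differs from the above cubic by terms of order five in $x$,

$$\hat a=\kappa^3+m\delta^2\kappa+O_5,\qquad \hat b=O_3,\qquad \mathbb E\hat g_{ij}^2=O_6,\qquad \hat\Xi=O_6 . \tag{7}$$

## B Proofs for Section 3

### B.1 Proof of Theorem 2

By (5) and (6), $\mathcal L=-2F+O(\lambda_r^2)$ in $C^2$. By Lemma 9 below, it suffices to show that the stable points of $-F$ are nondegenerate and form the orbit of $(u_\phi,u_\phi)$. The four stable points of $\mathcal R$ then form one orbit, so they are all global minima.

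Define $P(x)=(x^Tk^*)(x^Tv^*)\big((x^Tk^*)^2+r\|x\|^2\big)$. On the sphere,

$$\nabla P(k)=\eta(3\kappa^2+r)\,k^*+\kappa(\kappa^2+r)\,v^*+2r\kappa\eta\,k,\qquad F=v^T\nabla P(k).$$

With $y=\kappa^2$ and $z=\eta^2$,

$$q:=\|\nabla P(k)\|^2=y(y+r)^2+z(3y+r)^2+yz(16ry+12r^2).$$

**Case 1: $\kappa=\eta=0$.** Near such a point, $F=r(\nu\kappa+\eta\theta)+O(\kappa^2+\eta^2)$. Criticality forces $\nu=\theta=0$. Moving $k$ towards $k^*$ and $v$ towards $v^*$ by an angle $t$ gives $F=rt^2+O(t^4)$. The point is not stable for $-F$.

**Case 2: $(\kappa,\eta)\ne0$.** Now $q>0$. With $n(k)=\nabla P(k)/\sqrt q$,

$$F=\sqrt q\,\big(1-\tfrac12\|v-n(k)\|^2\big).$$

So $(k,v)$ is stable for $-F$ exactly when $v=n(k)$ and $k$ is stable for $-q$. Nondegeneracy transfers in the same way.

Both $\partial_yq$ and $\partial_zq$ are positive. The Euclidean gradient of $k\mapsto q(\kappa^2,\eta^2)$ is therefore a vector of $\Pi$ with $k^T\nabla q>0$. At a critical point it is parallel to $k$, so $k\in\Pi$. The Hessian of $-q$ on $\Pi^\perp$ is $(k^T\nabla q)I\succ0$, with no cross terms.

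It remains to work on the circle $z=1-y$. There

$$q=r^2+(1+2r)\big(6ry+3(3-2r)y^2-8y^3\big),$$

so that

$$\frac{dq}{dy}=6(1+2r)\,p(y),\qquad p(y)=r+(3-2r)y-4y^2 .$$

Since $p(0)>0>p(1)$, the points with $y\in\{0,1\}$ are nondegenerate minima of $q$ on the circle. They are not stable for $-q$. The only root of $p$ in $(0,1)$ is (2). It is simple and gives four nondegenerate maxima of $q$. It lies in $(1/2,3/4)$ because $p(1/2)=1/2$ and $p(3/4)=-r/2$.

Finally, on the circle,

$$\eta\,k^{*T}\nabla P(k)-\kappa\,v^{*T}\nabla P(k)=z(3y+r)-y(y+r)=p(y).$$

At the four maxima, $\nabla P(k)$ is thus parallel to $k$. Since $k^T\nabla P(k)=4P(k)$ has the sign of $\kappa\eta$, we get $v=\operatorname{sign}(\kappa\eta)\,k$. These four points are the orbit of $(u_\phi,u_\phi)$. ∎

### B.2 Proof of Theorem 3

Since $h$ is bounded and $B=\tau A$, we have $A,B,\delta\to0$. From now on, write $h$ for $h_\infty$. By (5) and (6), $\mathcal L$ converges in $C^2$ to

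$$\mathcal L_h=h\theta^2\kappa^6-2\nu\kappa^3-6\eta\theta\kappa^2 .$$

By Lemma 9, it suffices to show that stable points of $\mathcal L$ cannot accumulate on $\{\kappa=0\}$, and to classify the stable points of $\mathcal L_h$ with $\kappa\ne0$. The oracle is critical for every $\ell$, so it is not displaced by the perturbation.

**Step 1: no accumulation on $\{\kappa=0\}$.** Suppose that stable points of $\mathcal L$ converge along a subsequence, with $\kappa_n\to0$. Restrict $\mathcal L$ to the slice $\{\kappa=\kappa_n\}\cong\mathbb S^{d-2}\times\mathbb S^{d-1}$. By (7), $\hat a'(\kappa_n)\asymp s^2$, and $\mathcal L/(2\hat a'(\kappa_n))\to-\eta\theta$ in $C^2$ on the slice.

The limit point is therefore stable for $-\eta\theta$. Points with $\eta=\theta=0$ are strict saddles of this function. If either factor is nonzero, stability forces $\eta\theta=1$. So the limit is $\pm(v^*,k^*)$.

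The limit must also be stable for $\mathcal L_h$. However, rotating $k$ towards $k^*$ by an angle $t$ gives $\mathcal L_h=-6t^2+O(t^4)$, a contradiction.

**Step 2: reduction to $\Pi$.** Consider a critical point of $\mathcal L_h$ with $\kappa\neq0$. By symmetry, assume $\kappa>0$. The vector $\nabla_v\mathcal L_h$ lies in $\Pi$ and has $v^*$-component $-2\kappa^3$. Thus $\nabla_v\mathcal L_h=-\Lambda v$ with $\Lambda\nu=2\kappa^3$, and $v\in\Pi$.

Each monomial of $\mathcal L_h$ has degree in $k$ equal to three times its degree in $v$. Euler's identity gives $\nabla_k\mathcal L_h=-3\Lambda k$, so $k\in\Pi$ too. The Hessian blocks on $\Pi^\perp$ are $3\Lambda I$ and $\Lambda I$, with no cross terms. They are positive definite if $\nu>0$ and negative definite otherwise. We may therefore assume $\nu>0$ and work in $\Pi$.

**Step 3: critical points.** Write $(\kappa,\eta)=(\cos\phi,\sin\phi)$ and $(\nu,\theta)=(\cos\psi,\sin\psi)$, with $|\phi|,|\psi|<\pi/2$. The equations $\partial_\psi\mathcal L_h=\partial_\phi\mathcal L_h=0$ read

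$$3\eta\nu-\theta\kappa=h\theta\nu\kappa^4,\qquad \eta\nu\kappa+2\eta^2\theta-\kappa^2\theta=h\eta\theta^2\kappa^4 .$$

By the first equation, $\eta$ and $\theta$ have the same sign, and they vanish together only at the oracle. Otherwise, by symmetry, assume that both are positive. Eliminating $h$ gives

$$(\eta\theta-\kappa\nu)(\eta\nu-\kappa\theta)=0 .$$

With $w=\tan^2\phi$, there are two branches.

- **$\psi=\pi/2-\phi$, that is, $v=k$.** The first equation becomes $3\eta^2-\kappa^2=h\eta\kappa^5$, or $h=(3w-1)(1+w)^2/\sqrt w$. This expression is negative for $w<1/3$. It increases from $0$ to $\infty$ on $[1/3,\infty)$ and equals $8$ at $w=1$.
- **$\psi=\phi$.** The first equation becomes $h\kappa^4=2$, or $h=2(1+w)^2$. This branch exists for $h>2$.

**Step 4: stability.** With $D=\cos^3\phi$, we have $\mathcal L_h=h\theta^2D^2-2\nu D+2\theta D'$. Half the Hessian in $(\phi,\psi)$ is

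$$\begin{pmatrix}h\theta^2(D'^2+DD'')-\nu D''+\theta D'''&2h\theta\nu DD'+\theta D'+\nu D''\\ 2h\theta\nu DD'+\theta D'+\nu D''&h(\nu^2-\theta^2)D^2+\nu D-\theta D'\end{pmatrix},$$

where $D'=-3\kappa^2\eta$, $D''=6\kappa\eta^2-3\kappa^3$ and $D'''=21\kappa^2\eta-6\eta^3$. At the oracle, on the first branch and on the second branch, it equals respectively

$$\begin{pmatrix}3&-3\\-3&1+h\end{pmatrix},\qquad \frac{\kappa^4}{\sqrt w}\begin{pmatrix}3+33w^2&-12w^2\\-12w^2&1+3w^2\end{pmatrix},\qquad \kappa^4\begin{pmatrix}3+9w+24w^2&-3-9w\\-3-9w&3+w\end{pmatrix}.$$

All diagonal entries are positive. Without the scalar prefactors, the determinants are

$$3(h-2),\qquad 3(1-w^2)(1+15w^2),\qquad 24w(w^2-1).$$

The three matrices are therefore positive definite for $h>2$, $h<8$ and $h>8$ respectively. In all other cases with $h\notin\{2,8\}$, they are indefinite. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 4

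Write $x=(k,v)$. A PGD step satisfies

$$x^+=x-\alpha\operatorname{grad}\Phi+O(\alpha^2\|\operatorname{grad}\Phi\|^2),\qquad \|x^+-x\|\le\alpha\|\operatorname{grad}\Phi\|.$$

For small $\alpha$, this gives

$$\Phi(x)-\Phi(x^+)\ge\tfrac\alpha2\|\operatorname{grad}\Phi\|^2\ge\tfrac12\|\operatorname{grad}\Phi\|\,\|x^+-x\| .$$

Every accumulation point $x_\infty$ is therefore critical. Near $x_\infty$, Łojasiewicz's inequality gives $|\Phi-\Phi(x_\infty)|^{1-\vartheta}\le C\|\operatorname{grad}\Phi\|$ for some $\vartheta\in(0,1)$. Each step taken there is bounded by a constant times the decrease of $(\Phi-\Phi(x_\infty))^\vartheta$. Summing shows that the iterates converge to $x_\infty$, as in Absil et al. (2005).

For small $\alpha$, the PGD map is $C^1$-close to the identity. At a critical point its differential is $I-\alpha\operatorname{Hess}\Phi$. We conclude with Lee et al. (2019, Theorem 2): for a $C^1$ map with everywhere invertible differential, the set of points whose iterates converge to a fixed point having an eigenvalue of modulus greater than one has measure zero. ∎

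### C.2 Proof of Theorem 6

We first study the gradient flow, then pass to PGD. Constants $C$ depend only on $M,N,\gamma,A,B$. We work in $\{|\kappa|\le1/2\}$ and put $\beta=2\gamma^2c$ and $\bar s=|\nu|+|\theta|+|\eta|+s$.

**Step 1: three slowly varying quantities.** The function $\Xi$ is $O_6$ and even in $\delta$, so $\ell^2\Xi=\ell^2\theta^2f^2+O_4$. By (7),

$$\mathcal R=\mathcal R_0+\ell^2\theta^2f^2-\beta\eta\theta(3\kappa^2+m\delta^2)+\nu O_3+\eta O_3+O_4 .$$

Denote partial derivatives by subscripts. Then $\mathcal R_\nu,\mathcal R_\rho=O(s^3)$, and

$$\mathcal R_\eta=-\beta\theta(3\kappa^2+m\delta^2)+O(s^3),\qquad \mathcal R_\theta=2\ell^2\theta f^2-\beta\eta(3\kappa^2+m\delta^2)+O(s^3).$$

The flow is $\dot k=-(I_d-kk^T)(\mathcal R_\kappa k^*+\mathcal R_\eta v^*+\mathcal R_\rho v)$, with the analogous equation for $v$. It gives

$$\dot\kappa=-(1-\kappa^2)(2\ell^2\theta^2ff'-6\beta\eta\theta\kappa)+O(\bar ss^2), \tag{8}$$

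$$\dot\theta=-(1-\theta^2)\mathcal R_\theta+O(s^3),\qquad \dot\nu=\nu\theta\mathcal R_\theta+O(s^3).$$

The function $f$ is odd, $f'>0$ away from zero, and $f(x)=cx^3+O(x^5)$. Hence $f/f'=x/3+O(x^3)$ is smooth. Define

$$K(\kappa)=\int_0^\kappa\frac{2f(x)}{(1-x^2)f'(x)}\,dx=\frac{\kappa^2}3+O(\kappa^4),\qquad K\ge0,$$

and

$$Z_1=1-(1-\theta^2)e^K,\qquad Z_2=\frac{\eta^2}{1-\kappa^2},\qquad Z_3=\nu^2e^K .$$

By (8), $\dot K=-4\ell^2\theta^2f^2+4\beta\eta\theta\kappa^2+O(\bar ss^3)$. The terms in $\ell^2$ therefore cancel in

$$\dot K+2\theta\mathcal R_\theta=-2\beta\eta\theta(\kappa^2+m\delta^2)+O(\bar ss^3).$$

The terms in $\mathcal R_\kappa$ cancel in $\dot Z_2$, leaving $\dot Z_2=-2\eta\frac{1-Z_2}{1-\kappa^2}\mathcal R_\eta+O(|\eta|s^3)$. We obtain

$$\begin{aligned}\dot Z_1&=2\beta(1-Z_1)\,\eta\theta(\kappa^2+m\delta^2)+O(\bar ss^3),\\ \dot Z_2&=2\beta\frac{1-Z_2}{1-\kappa^2}\,\eta\theta(3\kappa^2+m\delta^2)+O(\bar ss^3),\\ \dot Z_3&=-2\beta Z_3\,\eta\theta(\kappa^2+m\delta^2)+O(\bar ss^3).\end{aligned} \tag{9}$$

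Also, for $|\kappa|\ge\delta$, (8) implies

$$\frac{d|\kappa|}{dt}\le-\frac1C\,\ell^2\theta^2|\kappa|^5+C\bar s^2|\kappa| . \tag{10}$$

**Step 2: a trapping region.** Let $L$ be a large constant. Put $\omega=d^{-1/2}$, $\kappa_1=\omega/L^3$ and $Z_0=\omega^2$. For large $d$, we have $\delta\le\kappa_1/2$. Define the compact set

$$\mathcal T=\big\{\theta,\eta>0,\ \ \kappa^2\le\kappa_1^2,\ \ Z_i\le L^2Z_j\ \text{ for }0\le i\le3,\ j\in\{1,2\},\ i\ne j\big\}.$$

On $\mathcal T$, let $z=\min(Z_1,Z_2)^{1/2}\ge\omega/L$. We have $Z_1\le\theta^2\le Z_1+K$ and $\nu^2\le Z_3\le1-Z_1$. In particular, all $Z_i$ are at most $1$, and

$$\theta\ge z,\qquad \eta\ge z/2,\qquad s\le2z/L^2,\qquad \bar s\le CLz .$$

It follows that $\bar ss\le C\eta\theta/L$. For large $L$, (9) then gives $\dot Z_i\le C\eta\theta s^2$ for every $i$. It also gives $\dot Z_j\ge\eta\theta s^2/C$ for $j\in\{1,2\}$ whenever $Z_j\le1/2$.

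On a face $Z_i=L^2Z_j$, we have $Z_j\le L^{-2}$. Hence $\dot Z_i-L^2\dot Z_j<0$ for large $L$. On the face $|\kappa|=\kappa_1$, the right side of (10) is negative for large $d$, because $\bar s\le CL\theta$ and $\ell^2\kappa_1^4=(\ell/d)^2L^{-12}\to\infty$. The flow therefore points strictly inward on every face of $\mathcal T$.

On $\mathcal T$, Lemma 1 and (7) give, for large $L$,

$$\mathcal R\ge\mathcal R_0-2\gamma^2\Gamma\ge\mathcal R_0-Cs^2\ge\mathcal R_0-1/d . \tag{11}$$

**Step 3: entering the region.** Let

$$\mathcal G_L=\Big\{\theta,\eta>0,\quad \kappa^2,Z_3\le\tfrac L2\omega^2,\quad \tfrac2L\omega^2\le Z_1,Z_2\le\tfrac L2\omega^2\Big\}.$$

A point of $\mathcal G_L$ with $|\kappa|\le\kappa_1/2$ is interior to $\mathcal T$. From any other point of $\mathcal G_L$, follow the flow as long as

$$\kappa_1/2\le|\kappa|\le\sqrt L\,\omega,\qquad Z_3\le L\omega^2,\qquad \omega^2/L\le Z_1,Z_2\le L\omega^2 .$$

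In this set, $\theta,\eta,|\kappa|$ and $\bar s$ are of order $\omega$, with constants $C_L$ that may depend on $L$. By (10) and $\ell^2\omega^4\to\infty$, $|\kappa|$ decreases at speed at least $\ell^2\omega^7/C_L$. The flow thus leaves the set within time $C_L\ell^{-2}\omega^{-6}$.

During this time, (9) gives $|\dot Z_i|\le C_L\omega^4$. Each $Z_i$ changes by at most $C_L(d/\ell)^2\omega^2=o(\omega^2)$. For large $d$, the exit is therefore through $|\kappa|=\kappa_1/2$, at an interior point of $\mathcal T$.

**Step 4: PGD.** Fix $L$ and a large $d$. On bounded time intervals, PGD converges uniformly to the flow as $\alpha\to0$. By compactness of $\mathcal G_L$, for small $\alpha$ it enters $\mathcal T$ from every point of $\mathcal G_L$.

Write each face constraint of $\mathcal T$ as $\chi\le0$. One step changes $\chi$ by $\alpha\dot\chi+O(\alpha^2)$, and $\dot\chi$ is bounded above by a negative constant near the corresponding face. Since $\theta,\eta$ are bounded away from zero on $\mathcal T$, PGD preserves $\mathcal T$ for small $\alpha$. The risk is nonincreasing, so the bound $\mathcal R\ge\mathcal R_0-1/d$ from (11) holds at all times. By Lemma 1, the same is true for the symmetric copy of $\mathcal G_L$ with $\theta,\eta<0$.

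**Step 5: the probability.** At initialization, $\sqrt d\,(\kappa,\nu,\theta,\eta)$ converges in law to a standard Gaussian vector $(G_\kappa,G_\nu,G_\theta,G_\eta)$. Jointly,

$$d\,(Z_1,Z_2,Z_3)\to\big(G_\theta^2-G_\kappa^2/3,\ G_\eta^2,\ G_\nu^2\big).$$

As $d\to\infty$ and then $L\to\infty$, the probability of the two copies of $\mathcal G_L$ tends to

$$\mathbb P\big(G_\eta G_\theta>0,\ G_\kappa^2<3G_\theta^2\big)=\frac12\cdot\frac2\pi\arctan\sqrt3=\frac13 .$$

Letting $L$ grow slowly enough with $d$, and taking $\bar\alpha_d$ from Step 4, completes the proof. ∎

### C.3 Proof of Proposition 7

If $d>4$, a stable point remains stable in a four-dimensional subspace containing $k,v,k^*,v^*$. We may thus fix $d\in\{3,4\}$. By compactness, it suffices to bound the risk along a convergent sequence of stable points with $\ell\to\infty$.

We use (4) with $f(\kappa)=\operatorname{erf}(A\kappa)$ and $G=\theta f$. The limit is stable for $G^2=\lim\delta^2\mathcal R$. If $\kappa\ne0$, stability in $v$ forces $\theta=0$. So $G=0$ at the limit.

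**Case 1: exactly one of $\kappa,\theta$ vanishes at the limit.** Then $\operatorname{grad}G\ne0$ there. Criticality shows that $\ell^2G$ is bounded along the sequence. Hence $\ell^2G^2\to0$, and the risk tends to the value of $S$ at the limit. By Lemma 9, the limit is stable for $S$ restricted to $\{G=0\}$.

If $\theta=0$, this restriction is $\epsilon^2+\gamma^2(1-2\nu f+f^2)$. Stability in $v$ gives $\nu=\operatorname{sign}\kappa$. Criticality in $k$ then gives $|\kappa|=1$. The value is $\epsilon^2+\gamma^2(1-f(1))^2$.

If $\kappa=0$, the restriction is $\epsilon^2+\gamma^2\big(1-2\eta\theta f'(0)+\theta^2f'(0)^2\big)$. Stability in $k$ gives $\eta=\operatorname{sign}\theta$. Stability in $v$ then gives $|\theta|=\min(1,1/f'(0))$. The value is $\epsilon^2+\gamma^2(1-f'(0))_+^2$. This satisfies the bound, since $f'(0)\ge f(1)$ by concavity.

**Case 2: $\kappa=\theta=0$ at the limit.** We show that this is impossible. Let $\bar k,\bar v$ be the normalized projections of $k,v$ on $k^{*\perp}$. Use the coordinates $p=f(\kappa)$, $\theta$, and local coordinates $y$ for $(\bar k,\bar v)\in(\mathbb S^{d-2})^2$. With $\bar\nu=\bar v^Tv^*$ and $\bar\eta=\bar k^Tv^*$,

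$$\mathcal R=\ell^2p^2\theta^2+S_\ell,\qquad S=\mathcal R_0-2\gamma^2\big(\bar\nu p+f'(0)\bar\eta\theta\big)+O(p^2+\theta^2).$$

Along the sequence, let $e$ be the unit vector proportional to $(p,-\theta)$, or $e=(1,0)$ if $p=\theta=0$. In the direction $e$, the function $\ell^2p^2\theta^2$ has first derivative zero. Its second derivative is

$$-\frac{4\ell^2p^2\theta^2}{p^2+\theta^2}\le0,$$

read as $0$ if $p=\theta=0$. Stability thus has three consequences:

1. $\partial_eS_\ell=0$.
2. The Hessian of $S_\ell$ is positive semidefinite on the span of $e$ and the $y$-directions.
3. $\ell^2p^2\theta^2/(p^2+\theta^2)$ is bounded.

Pass to a subsequence with $e\to(e_1,e_2)$, and put $W(y)=e_1\bar\nu+e_2f'(0)\bar\eta$. At the limit, (1) of this list gives $W=0$. The $yy$-block of the Hessian of $S$ vanishes there, so (2) forces the mixed block to vanish, that is, $\nabla_yW=0$.

Hence $e_1\ne0$ implies $|\bar\nu|=1$, and $e_2\ne0$ implies $|\bar\eta|=1$. Since $W=0$, both $e_1$ and $e_2$ must be nonzero. Then $|p|\asymp|\theta|$ along the sequence, and item (3) shows that $\ell^2\theta^2$ is bounded. Criticality now gives $\partial_pS_\ell=-2\ell^2\theta^2p\to0$. This contradicts $\partial_pS=-2\gamma^2\bar\nu\ne0$. ∎

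### C.4 Proof of Theorem 8

**Limits of stable points.** Take a convergent sequence of stable points of $\bar{\mathcal R}$ with $\mu_1,\mu_2\to\infty$. Rotating $k$ and $v$ together preserves $\rho$. After division by $\mu_2$, the limit is stable for $\theta^2$ under these rotations, so $\theta=0$. Moving $k$ alone preserves $\theta$, and division by $\mu_1$ gives $\rho=0$ in the same way.

The map $(\theta,\rho)$ is a submersion along $\mathcal K=\{\theta=\rho=0\}$. By Lemma 9, the limit is stable for the restriction of $\mathcal R$ to $\mathcal K$. By Lemma 1, this restriction does not depend on $\eta$ and equals

$$\mathcal R^<(\kappa,\nu)=U(\kappa)-2\gamma^2\nu a(\kappa),$$

with $U$ even. The weight $g_{11}$ is odd and strictly increasing in $x_{11}$, so $a$ is odd and $a'>0$.

Two motions preserve $\mathcal K$. A joint rotation fixing $k^*$ preserves $\kappa$ and moves $v$ freely in $k^{*\perp}$. A motion of $k$ within $v^\perp$, which contains $k^*$, preserves $\nu$.

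If $\kappa\ne0$, the first motion gives $\nu=\operatorname{sign}\kappa$. The second motion and condition (3) then give $|\kappa|=1$. If $\kappa=0$, the second motion gives $\nu=0$. The Hessian in $(\kappa,\nu)$ then has determinant $-4\gamma^4a'(0)^2<0$, which contradicts stability. So the limit is $\pm(k^*,v^*)$.

**Exact recovery.** At the oracle, the tangent space of $\mathcal K$ is $\Pi^\perp\times\Pi^\perp$. The Hessian of $\mathcal R$ on it is

$$-\partial_\kappa\mathcal R^<(1,1)\,\|\dot k\|^2+2\gamma^2a(1)\,\|\dot v\|^2,$$

which is positive definite. Choose a chart having $\theta$ and $\rho$ among its coordinates. For some $\mu_0$, the function $\mathcal R+\mu_0(\rho^2+\ell^2\theta^2)$ has a positive definite Hessian on a coordinate ball around the oracle. Larger penalties preserve this on the same ball. The oracle is critical, so it is the only critical point in that ball, and it is stable.

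Together with the previous paragraph, this identifies the stable points for all large $\mu_1,\mu_2$. Lemma 4 gives convergence.

**Condition (3).** At $\theta=\rho=0$ and $\nu=1$,

$$\mathcal L=-2\hat a+c\gamma^{-2}\sum\sigma_{ij}^2\,\mathbb E\hat g_{ij}^2 .$$

In the setting of Theorem 2, $\partial_\kappa\mathcal L$ converges uniformly to $-2(3\kappa^2+r)<0$.

In the other two settings, (7) gives $\partial_\kappa\mathcal L=-2(3\kappa^2+m\delta^2)+O(s^4)$, which is negative for small $s$. For $\kappa>0$ bounded away from zero, $\partial_\kappa\mathcal L$ converges uniformly to $-6\kappa^2$ in the setting of Theorem 3, and to $-2(1-f)f'/c$ in that of Theorem 6. Both limits are negative. ∎

## D Technical lemma

**Lemma 9.** *Let $S_n\to S$ in $C^2$ on a compact manifold.*

*(i) Every limit of stable points of $S_n$ is stable for $S$. More generally, let $x_n\to x$ be stable points of $S_n+\chi_n\circ G$, where $\chi_n$ and $G$ are smooth and $G$ is a submersion at $x$. Then $x$ is stable for the restriction of $S$ to $\{G=G(x)\}$.*

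*(ii) Each nondegenerate local minimum $x$ of $S$ has a neighborhood that contains exactly one critical point of $S_n$ for large $n$. This point is a nondegenerate local minimum, at distance $O(\|S_n-S\|_{C^1})$ from $x$.*

*Proof.* (i) In a chart, a vanishing gradient and a positive semidefinite Hessian pass to the limit. For the second claim, choose a chart in which $G$ is a coordinate projection. The term $\chi_n\circ G$ does not depend on the remaining coordinates, so the same argument applies to them.

(ii) For large $n$, the functions $S_n$ are uniformly strongly convex on a fixed coordinate ball around $x$. Their gradients at $x$ are $O(\|S_n-S\|_{C^1})$. Each therefore has a unique critical point in the ball, at the stated distance from $x$. ∎
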